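# The Complexity of First-Order Optimality with Piecewise Linear Derivatives: A Trichotomy in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a locally Lipschitz program with $n$ variables and $m\ge1$ equality constraints. Suppose that its directional derivatives at a point exist and are finite minima of rational polyhedral sublinear functions. The strongest necessary optimality condition based on these derivatives asks whether some program having them attains a local minimum at the point. We determine the complexity of this condition for every fixed $n$ and $m$. It can be tested in polynomial time if $n<2m$ or $m\in\{1,2,4,8\}$. In all remaining cases it is NP-complete for even $m$ and undecidable for odd $m$. The proof rests on the same trichotomy for extending maps into a sphere, when the domain is a polyhedron in a sphere of fixed dimension.

**Key words:** MSL functions; Equality constraints; Necessary optimality condition; Extension problem; Computational complexity

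## 1. Introduction and main results

Castellani proved in [4] that a Lipschitz positively homogeneous function is a pointwise minimum of continuous sublinear functions (an MSL function). From this he derived a multiplier rule for inequality constrained problems which needs no constraint qualification. For directionally differentiable functions his rule exhausts the information contained in the derivatives. For finite polyhedral representations in a fixed dimension it can also be checked in polynomial time. Our aim is to find exactly when a test with both properties survives the addition of equality constraints.

We first fix the notation. The Euclidean norm is $|\cdot|$, and $\sigma(\cdot,C)$ is the support function of $C$. We write $\Sigma^N$ for the boundary of the cube $[-1,1]^{N+1}$. Cohomology has integer coefficients unless others are shown. A *finite MSL function* is a function

$$p(x)=\min_{t\in T}\sigma(x,C_t),\qquad x\in\mathbb R^n,$$

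where $T$ is finite and each $C_t$ is the convex hull of a finite list of rational vectors. These lists are the input of our algorithms. We study the problem

$$\min\{f_0(x): f_i(x)\le0,\ i=1,\dots,k,\quad h_j(x)=0,\ j=1,\dots,m\}\tag{1}$$

at the origin, with inactive constraints omitted.

DEFINITION 1. *A datum $(p_0,\dots,p_k;q_1,\dots,q_m)$ of Lipschitz positively homogeneous functions on $\mathbb R^n$ is* stationary *if there are locally Lipschitz functions $f_i,h_j$, vanishing at $0$ and having directional derivatives $p_i,q_j$ there, for which $0$ is a local solution of (1). We denote by $\mathrm{St}(n,m)$ the problem of deciding whether a datum of finite MSL functions is stationary. The number $k\ge0$ is part of the input.*

Stationarity is necessary for optimality, and it implies every other necessary condition which depends only on the datum. Testing a condition against all problems with given derivatives is in the spirit of Gould and Tolle [10]. For $m=0$, stationarity is the condition of [4, Theorem 4]. Nonsmooth equality constraints have been treated by multiplier rules with convex subdifferentials [11], and by sharper rules under constraint qualifications [7].

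THEOREM 1. *Fix $n,m\ge1$. The problem $\mathrm{St}(n,m)$ is*

*(i) solvable in polynomial time if $n<2m$ or $m\in\{1,2,4,8\}$;*

*(ii) NP-complete if $n\ge2m$, $m$ is even and $m\notin\{2,4,8\}$;*

*(iii) undecidable if $n\ge2m$, $m$ is odd and $m\ge3$.*

*The lower bounds in (ii) and (iii) already hold without inequality constraints.*

EXAMPLE 1. With three equations, the problem passes from polynomial time in five variables to undecidability in six. With twenty variables and $m=4,5,6,7,8$ equations, it is respectively polynomial, undecidable, NP-complete, undecidable and polynomial.

We deduce Theorem 1 from a topological statement.

DEFINITION 2. *An instance of $\mathrm{Ext}(N,d)$ consists of a finite simplicial complex $X\subseteq\Sigma^N$ with rational vertices, a subcomplex $A$, and a map $f:A\to\mathbb R^{d+1}\setminus\{0\}$ which is affine on simplices and rational at vertices. The question is whether $f$ extends to a continuous map $X\to\mathbb R^{d+1}\setminus\{0\}$.*

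The target is homotopy equivalent to $S^d$. By the homotopy extension property, the answer depends only on the homotopy class of $f$.

For abstract complexes, Čadek et al. gave a polynomial algorithm when $d\ge2$ is fixed and $\dim X\le2d-1$ [3]. They proved undecidability when $d\geq2$ is even and $\dim X=2d$ [2]. Vokřínek [16] proved decidability for odd $d$, with no bound on the running time. In optimization, however, the number of variables controls the dimension of the *ambient space*, and a general $2d$-dimensional complex is only guaranteed to embed in dimension $4d+1$. The true threshold is different.

THEOREM 2. *Fix $N,d\ge0$. The problem $\mathrm{Ext}(N,d)$ is*

*(i) solvable in polynomial time if $N\le2d$ or $d\in\{0,1,3,7\}$;*

*(ii) NP-complete if $N\ge2d+1$, $d$ is odd and $d\notin\{1,3,7\}$;*

*(iii) undecidable if $N\ge2d+1$, $d$ is even and $d\ge2$.*

*The lower bounds hold for polyhedra lying in $\mathbb R^{2d+1}$.*

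We use two standard algorithmic facts throughout. First, integer linear systems can be solved in polynomial time, together with a basis of the homogeneous solutions [15]. Second, in fixed dimension, the cells of a rational hyperplane arrangement and their barycentric subdivision can be computed in polynomial time. We may therefore assume that given rational polyhedra are subcomplexes of a triangulation of $\Sigma^N$, and that given piecewise linear functions are affine and of constant sign on each open simplex. One more barycentric subdivision makes the subcomplexes full.

## 2. The extension problem in a fixed ambient dimension

For $d=0$, an extension exists exactly when $f$ does not take both signs on a component of $X$. Assume from now on that $d\ge1$.

We first make $f$ simplicial. Arrange that each coordinate $f_j$ has constant sign on each open simplex of $A$. Send each barycenter $b$ to $\operatorname{sign}(f_j(b))e_j$, where $j$ is the first index with $f_j(b)\ne0$. No $f_j$ takes both signs on a closed simplex. Hence this defines a simplicial map from the barycentric subdivision of $A$ to the boundary of the cross-polytope, and its straight-line homotopy to $f$ avoids $0$.

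Now collapse all facets of the cross-polytope but one, and order the vertices compatibly. We obtain a map of simplicial sets

$$f:A\to S:=\Delta^d/\partial\Delta^d .$$

Let $\iota$ be the nondegenerate $d$-simplex of $S$.

### 2.1. Polynomial cases

Let $G$ be Milnor's free simplicial group on $S$. The group $G_l$ is free on the $l$-simplices of $S$, with the base point identified with $1$. Let $\eta:S\to G$ be the inclusion, and let $\gamma_jG$ be the lower central series. We need three classical results.

* The realization of $G$ is homotopy equivalent to $\Omega S^{d+1}$, and $\eta$ corresponds to the suspension map (Milnor; see [6]).
* Since $G$ is free and connected, the connectivity of $\gamma_rG$ tends to infinity with $r$ (Curtis [5]).
* Substitute $1+s$ for each free generator $s$, in the ring of integer power series in noncommuting variables. Then $\gamma_j$ consists exactly of the elements whose expansion is $1$ modulo terms of degree at least $j$ (Magnus; see [13, Chapter 5]).

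Fix $r\ge3$ such that $\gamma_rG$ is $N$-connected, and put $\bar G=G/\gamma_rG$. We store elements of $\bar G_l$ as their expansions modulo degree $r$. For $l\le N$ these have a bounded number of coefficients.

The map $G\to\bar G$ is a Kan fibration with $N$-connected fibre. Thus every simplicial extension $X\to\bar G$ of $\eta f$ lifts to an extension $X\to G$. Since $G$ is a Kan complex, every continuous extension into $G$ is homotopic relative to $A$ to a simplicial one.

LEMMA 1. *In polynomial time one can decide whether $\eta f$ has a simplicial extension $X\to\bar G$. If it does, one can also compute an extension $F$ and generators of the group $H$ of simplicial maps $X\to\bar G$ which are trivial on $A$.*

*Proof.* An extension is an element $F$ of $\Pi=\prod_\tau\bar G_{\dim\tau}$, where $\tau$ ranges over the simplices of $X$, such that

$$d_iF(\tau)=F(d_i\tau)\quad\text{for all }\tau,i,\qquad F(\tau)=\eta f(\tau)\quad\text{for }\tau\in A.$$

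Together these equations have the form $\alpha(F)=b\,\beta(F)$. Here $\alpha,\beta:\Pi\to\Lambda$ are homomorphisms, $b\in\Lambda$, and $\Lambda$ has one factor $\bar G_l$ for each equation. Put

$$\Lambda_j=\gamma_j\Lambda,\qquad H_j=\{g\in\Pi:\alpha(g)\equiv\beta(g)\bmod\Lambda_j\}.$$

The solutions modulo $\Lambda_j$, if any, form a coset $F_jH_j$. We compute $F_j$ and generators of $H_j$ successively, starting with $F_1=1$ and $H_1=\Pi$.

Since $\Lambda_j/\Lambda_{j+1}$ is central in $\Lambda/\Lambda_{j+1}$, the map

$$\delta:H_j\to\Lambda_j/\Lambda_{j+1},\qquad\delta(g)=\beta(g)^{-1}\alpha(g),$$

is a homomorphism, with kernel $H_{j+1}$. Moreover, $F_jg$ is a solution modulo $\Lambda_{j+1}$ exactly when $\delta(g)$ is the inverse of the class of $\beta(F_j)^{-1}b^{-1}\alpha(F_j)$.

Let $g_1,\dots,g_t$ generate $H_j$. The coefficients of degree $j$ embed $\Lambda_j/\Lambda_{j+1}$ in a lattice. So the last condition is an integer linear system in the exponents of $g=g_1^{z_1}\cdots g_t^{z_t}$. If it is inconsistent, there is no extension. Otherwise it yields $F_{j+1}$.

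The group $H_{j+1}$ is generated by $[H_j,H_j]$ and the products corresponding to a basis of the homogeneous solutions. By nilpotency, $[H_j,H_j]$ is generated by the left-normed commutators of $g_1,\dots,g_t$ of lengths $2,\dots,r-1$. There are polynomially many of these.

Finally, $(1+a)^z=\sum_{i<r}\binom zi a^i$ in the truncated ring, and each term of a product involves fewer than $r$ nonconstant factors. Hence each round takes polynomial time and has output of polynomial bit length. There are only $r-1$ rounds, and $H_r=H$. □

The next lemma is where the ambient dimension enters.

LEMMA 2. *If $N\le2d$, then $y\smile z=0$ in $H^{2d}(X,A)$ for all $y,z\in H^d(X,A)$.*

*Proof.* Only the case $N=2d$ needs an argument. Let $X$ be a subcomplex of an oriented triangulation $K$ of $\Sigma^{2d}$. Call two $2d$-simplices of $X$ adjacent if they share a facet not in $A$. Consider the connected classes of $2d$-simplices of $X$ outside $A$. A class is *closed* if every facet of its simplices either lies in $A$ or belongs to two simplices of the class.

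The coboundary of a facet outside $A$ is the difference of two adjacent simplices, or a single simplex, up to sign. Therefore a relative $2d$-cochain is a coboundary exactly when its sum over each closed class is zero.

Let $B$ be the union of a closed class, and let $B'$ be the union of all other $2d$-simplices of $K$. Suppose $\tau\subseteq B\cap B'$ is a simplex. The $2d$-simplices containing $\tau$ are connected through facets containing $\tau$. One of these facets separates the class from its complement, so it lies in $A$. Thus $B\cap B'\subseteq A$.

Relative cocycles representing $y$ and $z$ can consequently be restricted to $B$ and extended by zero to cocycles on $K$. The sum of their cup product over the class is its value on the fundamental cycle of $K$. This is zero because $H^d(S^{2d})=0$. □

*Proof of Theorem 2(i).* If $d\in\{1,3,7\}$, then $S^d$ is an H-space, so the suspension map $S^d\to\Omega S^{d+1}$ has a left homotopy inverse [12]. Thus $f$ extends exactly when $\eta f$ does, and Lemma 1 applies.

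Now let $d\ge2$ and $N\le2d$. The homology of $\Omega S^{d+1}$ is $\mathbb Z$ in the degrees divisible by $d$ and zero otherwise. By the relative Hurewicz theorem, $(G,S)$ is $(2d-1)$-connected and $\pi_{2d}(G,S)\cong H_{2d}(G,S)\cong\mathbb Z$. Since $\dim X\le2d$, there is just one obstruction to deforming a map $(X,A)\to(G,S)$ into $S$ relative to $A$. It is the pullback of a generator of $H^{2d}(G,S)$ [17].

We describe such a generator explicitly. Let $a$ be the unique $2d$-simplex of $S$ with front $d$-face $\iota$, and let $a'$ be the unique one with back $d$-face $\iota$. For $g\in G_{2d}$, let $o(g)$ be the coefficient of the monomial $aa'$ in the expansion of $g$.

The quadratic part of the expansion is a simplicial map from $G$ to the reduced free simplicial abelian group on $S\wedge S$. The cochain $o$ is its composite with the Alexander–Whitney cocycle $\iota^*\times\iota^*$, where $\iota^*$ is the cochain dual to $\iota$. Hence $o$ is a cocycle, and it vanishes on $S$. Under the map $(s,s')\mapsto\eta(s)\eta(s')$, it pulls back to a generator of $H^{2d}(S\times S,S\vee S)$. So $o$ generates $H^{2d}(G,S)$.

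Since $r\ge3$, the cocycle $o$ is defined on $\bar G$. For a simplicial map $F:X\to\bar G$, write $o_F=F^*o$. Let $x_F$ be the $d$-cocycle given by the coefficient of $\iota$ in the linear part of $F$. Multiplying expansions gives

$$x_{F\Phi}=x_F+x_\Phi,\qquad o_{F\Phi}=o_F+o_\Phi+x_F\smile x_\Phi.\tag{2}$$

Apply Lemma 1. If $\eta f$ does not extend, neither does $f$. Otherwise the extensions into $\bar G$ are the maps $F\Phi$ with $\Phi\in H$. Therefore $f$ extends exactly when $[o_{F\Phi}]=0$ in $H^{2d}(X,A)$ for some $\Phi\in H$.

Put $\psi(\Phi)=[o_{F\Phi}]-[o_F]$. By (2) and Lemma 2,

$$\psi(\Phi\Psi)-\psi(\Phi)-\psi(\Psi)=[x_\Phi\smile x_\Psi]=0\qquad(\Phi,\Psi\in H).$$

Thus $\psi$ is a homomorphism. It remains to test whether $-[o_F]$ is an integer combination of the values of $\psi$ on the computed generators of $H$. This is an integer linear system, with a relative coboundary as an additional unknown. □

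### 2.2. Short certificates for odd spheres

We use the standard simplicial models $K(\pi,d)$. A simplicial map $X\to K(\pi,d)$ is then a $d$-cocycle with values in $\pi$.

LEMMA 3. *If $d\ge3$ is odd, then $\mathrm{Ext}(N,d)$ belongs to NP.*

*Proof.* We claim that every Postnikov stage of $S^d$ has a model

$$P=E\times_{K(\mathbb Z/M,d)}K(\mathbb Z,d),\tag{3}$$

where $E\to K(\mathbb Z/M,d)$ is a Kan fibration and $E$ has finitely many simplices in each dimension.

For every finite abelian group $\pi$, reduction of coefficients gives an isomorphism

$$\varinjlim_M H^*(K(\mathbb Z/M,d);\pi)\cong H^*(K(\mathbb Z,d);\pi),\tag{4}$$

where the integers $M$ are ordered by divisibility. For $\pi=\mathbb Z/p$ this follows from the Cartan–Serre computation of these rings [14]. Indeed, when $p\mid M$, the map from the $M$-th ring is onto. Its kernel is generated by Steenrod operations on a Bockstein class, and that class vanishes on passing from $M$ to $pM$. The five lemma gives (4) for general $\pi$.

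The claim is clear for the first stage $K(\mathbb Z,d)$. Suppose it holds for a stage $P$. For multiples $M'$ of $M$, let $E_{M'}$ be the pullback of $E$ to $K(\mathbb Z/M',d)$. All these fibrations have the same fibre as $P\to K(\mathbb Z,d)$, and their bases are simply connected. By (4) and the Serre spectral sequence,

$$\varinjlim H^*(E_{M'};\pi)\cong H^*(P;\pi)\qquad\text{for finite }\pi.$$

The next homotopy group of $S^d$ is finite, by Serre's theorem. So the next Postnikov invariant comes from some $E_{M'}$. Pulling back the standard path fibration to $E_{M'}$ gives the next $E$, which is again finite in each dimension. This proves the claim.

Fix a stage (3) and a simplicial map $S\to P$ inducing isomorphisms on homotopy groups through degree $N$. Then $f$ extends exactly when the composite $A\to P$ extends simplicially to $X$.

As a certificate, take the component $X\to E$ of such an extension. It assigns to each simplex an element of a fixed finite set, and can be checked in polynomial time. The other component is an integer cocycle with prescribed restriction to $A$ and prescribed reduction modulo $M$. Its existence is decided by an integer linear system. □

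### 2.3. Hard instances in dimension $2d+1$

*Proof of Theorem 2(ii) and (iii).* Let $d\ge2$ and $d\ne3,7$. The Whitehead square $[\iota,\iota]\in\pi_{2d-1}(S^d)$ has infinite order for even $d$ [17]. For odd $d$ it has order two, by Adams' theorem [1]. Put $\nu=0$ in the first case and $\nu=2$ in the second. Congruence modulo $0$ means equality.

Consider finite systems in integer unknowns, with conditions of the forms

$$x=1,\qquad x+y=z,\qquad xy\equiv z\pmod\nu.$$

For $\nu=0$ their solvability is undecidable, by the negative solution of Hilbert's tenth problem. For $\nu=2$ it is NP-hard. To see this, encode a Boolean circuit, using products for conjunction and $x+x'=1$ for negation, and require the output to be $1$. A satisfying assignment gives an integer solution. Conversely, an integer solution gives a satisfying assignment modulo $2$.

Introduce a block of four unknowns for each product, constrained to equal $(x,y,z,-1)$. Also introduce a block for each original unknown, with that unknown as its first entry and the other entries free. We obtain an equivalent system in $y\in\mathbb Z^{4s}$ consisting of

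$$y_{4e-3}y_{4e-2}+y_{4e-1}y_{4e}\equiv0\pmod\nu,\qquad e=1,\dots,s,\tag{5}$$

and linear equations $\langle\alpha_l,y\rangle=\beta_l$. Each left side is a signed sum of at most three unknowns, and $\beta_l\in\{0,\pm1\}$.

*The space.* The set

$$\big([-2,2]^{d+1}\setminus(-1,1)^{d+1}\big)\times[0,1]^d\subseteq\mathbb R^{2d+1}$$

is homeomorphic to $S^d\times D^{d+1}$. Join two disjoint translates by a unit cube, and let $W$ be the boundary of the union. It is a fixed subcomplex of the integer cubical lattice, homeomorphic to $(S^d\times S^d)\#(S^d\times S^d)$. With suitable orientations, $W$ is homotopy equivalent to a wedge of four $d$-spheres with a $2d$-cell attached along $[\iota_1,\iota_2]+[\iota_3,\iota_4]$.

Place $s$ disjoint translates of $W$ in a row and join consecutive ones by a lattice edge. Call the result $Y$, and put

$$X=Y+[-1/4,1/4]^{2d+1}.$$

This polyhedron has size $O(s)$ and deformation retracts onto $Y$, which is homotopy equivalent to a wedge of $s$ copies of $W$. By bilinearity of Whitehead products, a vector $y$ is the list of degrees of some map $X\to S^d$ on the $4s$ spheres exactly when (5) holds.

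*The subcomplex.* For each linear equation take a triangulated $d$-sphere $A_l$ and a simplicial map $A_l\to Y$ representing $\sum_i\alpha_{l,i}\iota_i$. This needs only $O(s)$ simplices. Use at most three discs, each carrying one of finitely many fixed representatives of a signed generator. Surround each disc by a collar which runs along an edge path to a common base point. On a fourth disc put a fixed simplicial map of degree $\beta_l$ to the boundary of the cross-polytope, and extend it by a constant to a map $f_l$ on $A_l$.

It remains to embed the disjoint union of the $A_l$ in $X$. Number all their vertices, and displace the image of the $i$-th vertex by $\varepsilon(i,i^2,\dots,i^{2d+1})$. The affine determinant of any $2d+2$ displaced vertices is a polynomial in $\varepsilon$ whose leading coefficient is a nonzero Vandermonde determinant. Only polynomially many values of $\varepsilon$ are therefore bad. In polynomial time we find a rational $\varepsilon$ for which all displacements are smaller than $1/4$ and any $2d+2$ vertices are affinely independent.

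Two $d$-simplices involve at most $2d+2$ vertices, so the resulting piecewise linear map is an embedding. Its image $A$ lies in $X$, and it is homotopic in $X$ to the original map. Let $f:A\to\mathbb R^{d+1}\setminus\{0\}$ be given by the maps $f_l$.

A map $X\to S^d$ with degree vector $y$ has degree $\langle\alpha_l,y\rangle$ on $A_l$. Its restriction to $A$ is thus homotopic to $f$ exactly when all the linear equations hold. Consequently $f$ extends exactly when the whole system is solvable.

For $N\ge2d+1$, scale $X$ into a facet of $\Sigma^N$ and triangulate. The reduction takes polynomial time. Together with Lemma 3, it proves (ii) and (iii). □

## 3. Application to nonsmooth programs with equality constraints

For a datum as in Definition 1, write $q=(q_1,\dots,q_m)$ and set

$$U=\{v:p_i(v)<0,\ i=0,\dots,k\},\qquad V=\{v\in U:q(v)\ne0\}.$$

The link with Section 2 is an infinitesimal form of the criterion of Franek and Krčál [9] for roots which survive perturbations of a given size.

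LEMMA 4. *Let $(X,A)$ be a pair of compact polyhedra with $X\subseteq U$ and $A\subseteq V$, both inclusions being homotopy equivalences. The datum is stationary if and only if $q|_A$ extends to a continuous map $X\to\mathbb R^m\setminus\{0\}$.*

*Proof.* Suppose that $0$ is a local solution of a problem with the given derivatives. By the Lipschitz property, $f_i(tv)/t\to p_i(v)$ and $h(tv)/t\to q(v)$ uniformly on $X$ as $t\downarrow0$. For small $t$, all the $f_i(tv)$ are negative on $X$, so optimality forces $h(tv)\ne0$ there. Moreover $|h(tv)/t-q(v)|<|q(v)|$ on $A$. Thus $q|_A$ is homotopic to a map which extends, and so it extends.

Conversely, suppose that an extension exists. The two homotopy equivalences give a continuous map $g:U\to\mathbb R^m\setminus\{0\}$ and a homotopy $R:V\times[0,1]\to\mathbb R^m\setminus\{0\}$ from $q|_V$ to $g|_V$. For $x\in U$ put

$$s(x)=\max\{0,\min\{1,\,2-|q(x)|/|x|^2\}\}.$$

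Define $\theta(x)=R(x,s(x))$ on $V$ and $\theta(x)=g(x)$ on $U\setminus V$. Since $\theta=g$ wherever $|q(x)|<|x|^2$, this map is continuous on $U$. It never vanishes, and it equals $q$ wherever $|q(x)|\ge2|x|^2$.

Let $\tilde q(x)$ be $q(x)$ minus its projection onto the ball with center $0$ and radius $2|x|^2$. The map $\tilde q$ is locally Lipschitz, it satisfies $|\tilde q(x)-q(x)|\le2|x|^2$, and $\langle\tilde q,\theta\rangle\ge0$ on $U$.

Using the open sets $W_j^\pm=\{x\in U:\pm\theta_j(x)>0\}$, define

$$w_j(x)=\min\{|x|^2,\operatorname{dist}(x,\mathbb R^n\setminus W_j^+)\}-\min\{|x|^2,\operatorname{dist}(x,\mathbb R^n\setminus W_j^-)\}.$$

On $U$ the function $w_j$ has the same sign as $\theta_j$. Hence $h=\tilde q+w$ satisfies $\langle h,\theta\rangle>0$ on $U$. It is locally Lipschitz and equals $q+O(|x|^2)$.

Finally, put $f_i(x)=p_i(x)+|x|^2$. If $x\ne0$ and $f_i(x)\le0$ for all $i=0,\dots,k$, then $x\in U$, and so $h(x)\ne0$. The origin is therefore the unique solution of (1). □

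*Proof of Theorem 1.* We give polynomial reductions in both directions between $\mathrm{St}(n,m)$ and $\mathrm{Ext}(n-1,m-1)$. Theorem 2 then applies.

Given a datum of finite MSL functions, triangulate $\Sigma^{n-1}$ so that every $p_i$ and $q_j$ is affine and of constant sign on each open simplex. The sets $U\cap\Sigma^{n-1}$ and $V\cap\Sigma^{n-1}$ are complements of subcomplexes. Each deformation retracts onto the subcomplex of the barycentric subdivision spanned by the barycenters it contains. Call these subcomplexes $X$ and $A$. Since $U$ and $V$ are cones, Lemma 4 applies to $(X,A,q|_A)$.

Conversely, let $(X,A,f)$ be given, with $X$ and $A$ full subcomplexes of a triangulation of $\Sigma^{n-1}$. Set $p_0=-1$ at the vertices of $X$ and $p_0=0$ at the other vertices. Set $q=f$ at the vertices of $A$ and $q=0$ at the other vertices. Extend both linearly over the cone on each simplex, and take $k=0$. By fullness, $U$ and $V$ are the cones over the open stars of $X$ and $A$. These stars deformation retract onto $X$ and $A$, so Lemma 4 applies again.

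We must still write each resulting function $p\in\{p_0,q_1,\dots,q_m\}$ as a finite MSL function. We use a polyhedral version of the construction in [4, Theorem 2]. For a maximal simplex $t$ with vertices $v_1,\dots,v_n$, write $x=\sum_i\lambda_{t,i}(x)v_i$. Let $\ell_t$ be the linear form equal to $p$ on the cone over $t$. Put $L=\max_t\|\ell_t\|_1$, which is a Lipschitz constant of $p$ for the maximum norm, and define

$$C_t=\operatorname{conv}\{\ell_t,\ \ell_t-2nL\lambda_{t,1},\ \dots,\ \ell_t-2nL\lambda_{t,n}\}.$$

The point $x^+=\sum_i\max\{\lambda_{t,i}(x),0\}v_i$ belongs to the cone over $t$. Therefore

$$p(x)\le\ell_t(x)+2L\|x-x^+\|_\infty\le\sigma(x,C_t),$$

with equality on that cone. Thus $p=\min_t\sigma(\cdot,C_t)$, and this representation is computed in polynomial time. □

Call an algorithm a *sound test* if it never rejects a stationary datum. It may run forever on data which it does not reject. Any effectively checkable multiplier rule that depends only on the directional derivatives gives a sound test.

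COROLLARY 1. *Let $m\ge3$ be odd and $n\ge2m$. Every sound test fails to reject some datum of finite MSL functions, with $k=0$, which is incompatible with a local minimum.*

*Proof.* If an instance of Ext has an extension, uniform approximation gives a rational piecewise linear extension on some iterated barycentric subdivision. Such an extension can be found by enumeration. So the stationary data are recursively enumerable. A sound test rejecting all other data with $k=0$ would therefore decide stationarity, contrary to Theorem 1(iii). □

## 4. Conclusion

We have classified, for every fixed number of variables and equations, the strongest necessary optimality condition based on rational piecewise linear directional derivatives. Unless P = NP, a complete polynomial test exists precisely when $n<2m$ or $m\in\{0,1,2,4,8\}$. The degrees of the polynomials depend on $n$ and $m$, and we make no claim about practical running times.

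The closest approach is that of Franek and Krčál [9], who related robust solvability of equations to the extension problem. They measured the dimension of an abstract domain, as did [2, 3]. Combined with Lemma 4, the earlier results give polynomial time for $n\le2m-2$ [3] and decidability for even $m$ [16]. By a general position embedding, they also give undecidability for odd $m\ge3$ and $n\ge4m-2$ [2]. The encoding of quadratic equations by Whitehead products is due to [2], and polycyclic groups were used for algorithmic homotopy problems in [8].

The exact threshold comes from two further facts. In ambient dimension $2d$, the first nonlinear obstruction becomes affine, because the relevant cup products vanish. In ambient dimension $2d+1$, the quadratic equations can be carried by disjoint hypersurfaces, and the linear equations by $d$-spheres in general position. The same construction gives NP-hardness whenever the Whitehead square has order two.
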